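# Expressive Sources and Differential Privacy: A Shorter Proof of the Dodis–Yao Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodis and Yao [DY15] proved that a sufficiently *expressive* source of randomness cannot be used to release the Hamming weight of an $N$-bit database with $\varepsilon$-differential privacy and expected error $\rho\le N/4$. Precisely, $(\log(\rho\varepsilon/\delta)+4,\delta)$-expressivity rules this out when $1/(8\rho)\le\varepsilon\le1/4$ and $2\varepsilon\le\delta\le1$. We prove their theorem, with the same constants, from two one-line bounds on statistical distance and the triangle inequality. For the same range of parameters, its consequences also become easier and stronger:

- The theorem holds with separability in place of expressivity, with no universal hashing and no loss in parameters.
- A purely differentially private mechanism for all $n$-bit distributions of min-entropy at least $n-1$ must ignore its database. This has a separate direct proof, valid for every $\varepsilon$.
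- The results for Bias-Control Limited sources and for weak bit extraction from differential privacy follow with better constants.

**Keywords:** imperfect randomness, differential privacy, statistical distance, weak sources, Bias-Control Limited sources

## 1 Introduction

Privacy guarantees are usually proved for independent, unbiased coins. An implementation may know only that the distribution of its coins lies in some family, called a *source*. The guarantee must then hold for every member of the family.

**PRIVACY WITH IMPERFECT SOURCES.** For traditional notions of privacy this is often too much to ask. In a Santha-Vazirani (SV) source [SV86], each bit is only slightly biased given the earlier ones. Even so, McInnes and Pinkas [MP90] ruled out unconditionally secure encryption with such a source. Dodis et al. [DOPS04] extended this to computational security and to many other tasks. Bosley and Dodis [BD07] showed that statistically secure encryption of long enough messages needs an extractable source, while Aggarwal [Agg26] recently showed that secret sharing does not.

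**THE CASE OF DIFFERENTIAL PRIVACY.** Differential privacy [DMNS06] behaves differently: Dodis et al. [DLMV12] achieved it with SV sources. Dodis and Yao [DY15] then showed that this cannot be pushed much further. They call a source $(t,\delta)$-*expressive* if any two functions that disagree on at least a $2^{-t}$ fraction of inputs are at statistical distance at least $\delta$ under some distribution in the source. Their main result (Theorem 4 of the ePrint version, whose numbering we follow) concerns mechanisms that estimate the Hamming weight of an $N$-bit database:

> Let $\rho\le N/4$, $1/(8\rho)\le\varepsilon\le1/4$ and $2\varepsilon\le\delta\le1$. If a source is $(\log(\rho\varepsilon/\delta)+4,\delta)$-expressive, then no mechanism is $\varepsilon$-differentially private for that source and has expected error at most $\rho$ with uniform coins.

Their proof is the only earlier one we know of. It truncates the mechanism to a bounded range and checks that privacy and accuracy survive. It converts group privacy into statistical distance, and statistical distance into pointwise agreement. It then takes a union bound along a chain of databases, and estimates an expected difference of outputs in two ways. To reach concrete sources, it is combined with a universal hashing argument that derives expressivity from a second property, *separability*.

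**OUR RESULTS IN BRIEF.** We give a shorter proof of this theorem at full strength (Theorem 2). The proof uses only the definitions and the basic properties of statistical distance. It also makes the hashing argument unnecessary for differential privacy.

### 1.1 Our Results in More Detail

We measure everything by statistical distance, first under uniform coins and then under the source. Under uniform coins, accuracy puts the outputs for weights $0$ and $\lceil4\rho\rceil$ at distance at least $1/2$. By the triangle inequality, two *nearby* weights already give noticeably distant outputs. Under any distribution in the source, privacy and the triangle inequality keep the outputs for those two weights close. An expressive source allows no such pair.

This yields more than the original argument, since the two functions are *distinguishable* under uniform coins and not just often unequal. In [DY15], hashing serves to manufacture a test out of pointwise disagreement. Here a test is already available. The statements for separable sources (Corollary 1), Bias-Control Limited sources (Theorem 4) and weak bit extraction (Theorem 5) are read off from it. Weak sources need no general machinery at all: comparing supports is enough (Theorem 3).

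**WHAT IS BORROWED.** The definitions, and the idea of walking along a chain of databases in steps of about $\delta/\varepsilon$, come from [DY15]. Bounding statistical distance from below by accuracy is Le Cam's two-point method [LC73]. Its use in privacy lower bounds with perfect randomness is well established [BD14, ASZ20]. The bound $\tanh(\varepsilon/2)$ on the distance between neighboring outputs is also standard (see [KOV15]). Lemma 1 is due to Dodis [Dod01]. We prove each of these facts where it is used.

For completeness, we also include the results of [DY15] on separability and traditional privacy (Proposition 1 and Theorem 1). Those two arguments are theirs, and our proofs for differential privacy do not depend on them.

## 2 Preliminaries

Logarithms are binary. We write $U_A$ for the uniform distribution on a set $A$, and $U_n$ when $A=\{0,1\}^n$. The *statistical distance* of finitely supported distributions $P,Q$ is

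$$\mathrm{SD}(P,Q)=\frac12\sum_z|P(z)-Q(z)|=1-\sum_z\min\{P(z),Q(z)\}=\max_S\,\bigl(P(S)-Q(S)\bigr).$$

The first expression gives the triangle inequality. The last gives $\mathrm{SD}(X,Y)\le\Pr[X\ne Y]$ for jointly distributed $X,Y$.

A *source* $\mathcal R_n$ is a set of distributions on $\{0,1\}^n$. We use two examples, from [CG88] and [Dod01].

**Definition 1.** The weak source $\mathit{Weak}(k,n)$ consists of the distributions on $\{0,1\}^n$ of min-entropy at least $k$, that is, those giving each string probability at most $2^{-k}$.

**Definition 2.** Let $0\le\gamma<1$ and let $b\ge0$ be an integer. The Bias-Control Limited source $\mathcal{BCL}(\gamma,b,n)$ consists of the distributions that can be generated bit by bit as follows. Having seen the earlier bits, the generator either

(A) fixes the next bit (an *intervention*), which it may do at most $b$ times in any run; or

(B) draws the next bit, choosing its probability of being $1$ from $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.

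The case $b=0$ is the $\gamma$-SV source.

## 3 Expressive and Separable Sources

The two notions of [DY15] describe how well a source can tell apart two functions, or two sets.

**Definition 3.** $\mathcal R_n$ is $(t,\delta)$-*expressive* if, whenever functions $f,g$ on $\{0,1\}^n$ satisfy $\Pr_{\mathbf r\leftarrow U_n}[f(\mathbf r)\ne g(\mathbf r)]\ge2^{-t}$, some $R\in\mathcal R_n$ has $\mathrm{SD}(f(R),g(R))\ge\delta$.

**Definition 4.** $\mathcal R_n$ is $(t,\delta)$-*separable* if, whenever $G,B\subseteq\{0,1\}^n$ are disjoint with $|G|\ge|B|$ and $|G\cup B|\ge2^{n-t}$, some $R\in\mathcal R_n$ has $|\Pr[R\in G]-\Pr[R\in B]|\ge\delta$.

They are linked by an identity used in [DOPS04, DY15]. Given $f,g$ and a set $S$ of outputs (a *test*), define the disjoint sets

$$G_S=f^{-1}(S)\setminus g^{-1}(S),\qquad B_S=g^{-1}(S)\setminus f^{-1}(S).$$

Cancelling the common part of the two preimages gives, for every distribution $R$,

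$$\Pr[R\in G_S]-\Pr[R\in B_S]=\Pr[f(R)\in S]-\Pr[g(R)\in S].\tag{1}$$

**Proposition 1 ([DY15, Theorem 1]).** *Every $(t+1,\delta)$-separable source is $(t,\delta)$-expressive.*

*Proof.* Let $f,g$ disagree on at least $2^{n-t}$ points. Put each of their values in $S$ independently with probability $1/2$. Each point of disagreement lands in $G_S\cup B_S$ with probability $1/2$, so $|G_S\cup B_S|\ge2^{n-t-1}$ for some $S$. Apply separability to these two sets, the larger one first, and use (1). $\square$

## 4 On the Impossibility of Traditional Privacy

To show that a primitive cannot exist for an expressive source, one finds in it two functions that often disagree, yet are close under the whole source. Traditional primitives contain such a pair almost by definition.

**Definition 5.** Consider the following primitives, with secret $x\in\{0,1\}$ and coins $\mathbf r\in\{0,1\}^n$.

- A *bit encryption scheme* is a function $\mathrm{Enc}(x;\mathbf r)$ whose value, together with $\mathbf r$, determines $x$.
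- A *weak bit commitment* is a function $\mathrm{Com}(x;\mathbf r)$ with $\mathrm{Com}(0;\mathbf r)\ne\mathrm{Com}(1;\mathbf r)$ for at least half of all $\mathbf r$.
- A *bit $T$-secret sharing scheme* consists of $T$ functions $\mathrm{Share}_j(x;\mathbf r)$ whose values jointly determine $x$.

Such a primitive is $(\mathcal R_n,\delta)$-*secure* if each of its functions $F$ has $\mathrm{SD}(F(0;R),F(1;R))<\delta$ for all $R\in\mathcal R_n$. A *bit extractor* $\mathrm{Ext}:\{0,1\}^n\to\{0,1\}$ is $(\mathcal R_n,\delta)$-secure if $|\Pr[\mathrm{Ext}(R)=1]-\Pr[\mathrm{Ext}(R)=0]|<\delta$ for all $R\in\mathcal R_n$.

**Theorem 1 ([DY15, Theorem 2]).** *A $(t,\delta)$-expressive source $\mathcal R_n$ admits no $(\mathcal R_n,\delta)$-secure bit extractor or bit encryption scheme if $t=0$, no such weak bit commitment if $t=1$, and no such bit $T$-secret sharing scheme if $t=\log T$.*

*Proof.* For an extractor, put $F(x;\mathbf r)=x\oplus\mathrm{Ext}(\mathbf r)$, so that its security condition takes the same form as the others. In each case some function $F$ of the primitive has $F(0;\mathbf r)\ne F(1;\mathbf r)$ for at least a $2^{-t}$ fraction of $\mathbf r$. For secret sharing this follows by averaging, since at least one share differs for every $\mathbf r$. Expressivity now contradicts security. $\square$

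## 5 On the Impossibility of Differential Privacy

A *database* is a string $D\in\{0,1\}^N$, and $wt(D)$ is its Hamming weight. Two databases are *neighbors* if they differ in one position. A *mechanism* is a function $M:\{0,1\}^N\times\{0,1\}^n\to\mathbb R$ whose second argument is its coins.

**Definition 6.** $M$ is $(\mathcal R_n,\varepsilon)$-*differentially private* if $\Pr[M(D,R)=z]\le e^\varepsilon\Pr[M(D',R)=z]$ for all neighbors $D,D'$, all $R\in\mathcal R_n$ and all $z$.

**Definition 7.** Let $0<\rho\le N/4$. $M$ is $(U_n,\rho)$-*accurate* if $\mathbb E\,|M(D,U_n)-wt(D)|\le\rho$ for all $D$.

As in [DY15], the restriction $0<\rho\le N/4$ is part of the definition, and it is in force from now on. We look for two databases far enough apart that accuracy distinguishes them under $U_n$, but near enough that privacy hides the difference under $\mathcal R_n$.

**Theorem 2.** *Let $\varepsilon>0$, $\varepsilon/2\le\delta\le8\rho\varepsilon$ and $t=\log(\rho\varepsilon/\delta)+4$. If $M$ is $(\mathcal R_n,\varepsilon)$-differentially private and $(U_n,\rho)$-accurate, then there are databases $D,D'$ such that $f=M(D,\cdot)$ and $g=M(D',\cdot)$ satisfy*

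$$\mathrm{SD}(f(U_n),g(U_n))\ge2^{-t}\qquad\text{and}\qquad\mathrm{SD}(f(R),g(R))<\delta\ \text{ for all }R\in\mathcal R_n.\tag{2}$$

*Consequently, no such $M$ exists if $\mathcal R_n$ is $(t,\delta)$-expressive.*

*Proof.* Write $f_w=M(1^w0^{N-w},\cdot)$ and $m=\lceil4\rho\rceil\le N$. Let $P,Q$ be the distributions of $f_0(U_n)$ and $f_m(U_n)$. Every real $z$ has $|z|+|z-m|\ge m$, so accuracy gives

$$1-\mathrm{SD}(P,Q)=\sum_z\min\{P(z),Q(z)\}\le\sum_z\frac{|z|\,P(z)+|z-m|\,Q(z)}{m}\le\frac{2\rho}m\le\frac12.$$

Let $s=\lceil\delta/\varepsilon\rceil$ and $\ell=\lceil4\rho\varepsilon/\delta\rceil$. Since $\lceil x\rceil\le2x$ for $x\ge1/2$, we have $s\varepsilon/2\le\delta$ and $2\ell\le2^t$. The integer $s\ell$ is at least $4\rho$, so we can walk from $0$ to $m$ in at most $\ell$ integer steps of length at most $s$. By the triangle inequality, some step, say from $u$ to $v$, has

$$\mathrm{SD}(f_u(U_n),f_v(U_n))\ge\frac1{2\ell}\ge2^{-t}.$$

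Now let $R\in\mathcal R_n$. Two probabilities $p,q$ within a factor $e^\varepsilon$ of each other satisfy $|p-q|\le\frac{e^\varepsilon-1}{e^\varepsilon+1}(p+q)$. Summing over outputs, privacy gives $\mathrm{SD}(f_w(R),f_{w+1}(R))\le\tanh(\varepsilon/2)<\varepsilon/2$. By the triangle inequality,

$$\mathrm{SD}(f_u(R),f_v(R))<s\varepsilon/2\le\delta.$$

Thus $f=f_u$ and $g=f_v$ satisfy (2). The first half of (2) implies $\Pr_{\mathbf r\leftarrow U_n}[f(\mathbf r)\ne g(\mathbf r)]\ge2^{-t}$, so the second half shows that $\mathcal R_n$ is not $(t,\delta)$-expressive. $\square$

The hypotheses $1/(8\rho)\le\varepsilon\le1/4$ and $2\varepsilon\le\delta\le1$ of [DY15, Theorem 4] imply $\varepsilon/2\le\delta\le8\rho\varepsilon$, so this proves that theorem in full. Its two special cases, $(3+\log\rho,2\varepsilon)$-expressive and $(5+\log(\rho\varepsilon),\frac12)$-expressive sources, are the choices $\delta=2\varepsilon$ and $\delta=\frac12$.

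Since (2) provides a test, the same conclusion for separable sources is immediate.

**Corollary 1.** *Let $\varepsilon,\delta,t$ and $M$ be as in Theorem 2. There are disjoint $G,B\subseteq\{0,1\}^n$ with $|G|-|B|\ge2^{n-t}$ and $|\Pr[R\in G]-\Pr[R\in B]|<\delta$ for all $R\in\mathcal R_n$. In particular, $\mathcal R_n$ is not $(t,\delta)$-separable.*

*Proof.* By (2), some test $S$ has $\Pr[f(U_n)\in S]-\Pr[g(U_n)\in S]\ge2^{-t}$. Take $G=G_S$ and $B=B_S$. Apply (1) to $U_n$ for the first claim, and combine it with the second half of (2) for the other. $\square$

*Remark 1.* Privacy was used only to put neighboring outputs at statistical distance less than $\varepsilon/2$. Theorem 2 and Corollary 1 therefore hold under this weaker assumption, a form of total variation privacy [BD14].

**IMPLICATIONS FOR WEAK SOURCES.** For $1/(8\rho)\le\varepsilon\le1/4$, Theorem 5 of [DY15] rules out $\mathit{Weak}(k,n)$ when $k\le n-\log(\rho\varepsilon)-6$. In fact one missing bit of entropy is enough, whatever $\varepsilon$ and $\rho$ are. The reason is that Definition 6 forces neighboring outputs to have the same support.

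**Theorem 3.** *Let $k\le n-1$ and $0\le\varepsilon<\infty$. If $M$ is $(\mathit{Weak}(k,n),\varepsilon)$-differentially private, then $M(D,\mathbf r)$ does not depend on $D$. In particular, $M$ is not $(U_n,\rho)$-accurate for any $\rho\le N/4$.*

*Proof.* Let $f=M(D,\cdot)$ and $g=M(D',\cdot)$ for neighbors $D,D'$. Call $A\subseteq\{0,1\}^n$ *large* if $|A|\ge2^{n-1}$. For large $A$ we have $U_A\in\mathit{Weak}(k,n)$, so privacy gives $f(A)=g(A)$ as sets.

Let $S\subseteq\mathbb R$. If $f^{-1}(S)$ is large, then $g$ maps it into $S$, so $f^{-1}(S)\subseteq g^{-1}(S)$. Then $g^{-1}(S)$ is large too, and by symmetry $f^{-1}(S)=g^{-1}(S)$. If $f^{-1}(S)$ is not large, the same argument applies to $\mathbb R\setminus S$ and gives the same equality. As $S$ is arbitrary, $f=g$.

Any two databases are joined by a path of neighbors, so $M$ ignores $D$. Its expected errors on $0^N$ and $1^N$ then sum to at least $N>2\rho$. $\square$

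**IMPLICATIONS FOR BCL SOURCES.** Here we steer the source into the set $G$ of Corollary 1, using a lemma of Dodis.

**Lemma 1 ([Dod01]).** *If $G\subseteq\{0,1\}^n$ has density $p=|G|/2^n>0$, then some $R\in\mathcal{BCL}(\gamma,b,n)$ has $\Pr[R\notin G]\le\frac1{p(1+\gamma)^b}$.*

*Proof.* We use induction on $n$, for all $b$ and $G$ at once. If $n=0$, then $G$ is the whole space. If $b=0$, the bound is at least $1$. Otherwise, split the cube by its first bit. The densities of $G$ in the two halves are $p(1+\beta)$ and $p(1-\beta)$ for some $0\le\beta\le1$.

If $\beta\ge\gamma$, intervene to enter the denser half, and continue inductively with $b-1$ interventions. We miss $G$ with probability at most $\frac1{p(1+\beta)(1+\gamma)^{b-1}}$, which is within the bound.

If $\beta<\gamma$, use rule (B) to enter the halves with probabilities $\frac{1\pm\beta}2$, and continue inductively with $b$ interventions. Each half contributes at most $\frac{1\pm\beta}2\cdot\frac1{p(1\pm\beta)(1+\gamma)^b}$, which is half of the bound. $\square$

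**Theorem 4.** *Let $0<\gamma<1$, $1/(16\rho)\le\varepsilon\le1$ and $b\ge\frac{\log(\rho\varepsilon)+7}{\log(1+\gamma)}$. Then no mechanism is both $(\mathcal{BCL}(\gamma,b,n),\varepsilon)$-differentially private and $(U_n,\rho)$-accurate.*

*Proof.* Otherwise, apply Corollary 1 with $\delta=1/2$. The set $G$ has density at least $1/(32\rho\varepsilon)$, and $(1+\gamma)^b\ge128\rho\varepsilon$. By Lemma 1, some $R$ in the source has $\Pr[R\in G]\ge3/4$. Then $\Pr[R\in G]-\Pr[R\in B]\ge1/2$, contradicting the corollary. $\square$

**NO CONFLICT WITH THE SV SOURCE.** Both theorems are consistent with the positive result of [DLMV12]. Theorem 3 uses distributions that omit some strings, while SV distributions have full support. Theorem 4 requires $b>0$.

## 6 Comparing the Two Proofs

Both proofs walk along a chain of databases. In [DY15], the quantity carried along the chain is a disagreement probability. It is then turned into a bound on an expectation, which is why the outputs are first truncated. Carrying statistical distance instead removes both steps and supplies the test needed later. Table 1 lists the differences, for the parameter range of [DY15] and $t=\log(\rho\varepsilon/\delta)+4$.

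| | [DY15] | This paper |
|---|---|---|
| Mechanism analyzed | a truncation of $M$ | $M$ itself |
| Quantities estimated | relative distance, statistical distance, disagreement probability, expected difference | statistical distance |
| Rounding | $4\rho$, $\delta/(2\varepsilon)$ and their ratio are treated as integers | no integrality assumed |
| Expressivity that suffices | $(t,\delta)$ | $(t,\delta)$ |
| Separability that suffices | $(t+1,\delta)$, by hashing | $(t,\delta)$, without hashing |
| $\mathit{Weak}(k,n)$ ruled out if | $k\le n-\log(\rho\varepsilon)-6$ | $k\le n-1$ |
| $\mathcal{BCL}(\gamma,b,n)$ ruled out if | $b\ge\frac{\log(\rho\varepsilon)+9}{\log(1+\gamma)}$ | $b\ge\frac{\log(\rho\varepsilon)+7}{\log(1+\gamma)}$ |

**Table 1.** The two proofs and their consequences for differential privacy.

## 7 Differential Privacy Implies Weak Bit Extraction

Dodis and Yao also read their theorem positively: a source that supports a private and accurate mechanism has an extractor that is allowed to fail.

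**Definition 8.** A function $\mathrm{Ext}:\{0,1\}^n\to\{0,1,\bot\}$ is an $(\mathcal R_n,\delta,\tau)$-*secure weak bit extractor* if $\Pr[\mathrm{Ext}(U_n)\ne\bot]\ge\tau$ and $|\Pr[\mathrm{Ext}(R)=1]-\Pr[\mathrm{Ext}(R)=0]|<\delta$ for all $R\in\mathcal R_n$.

**Theorem 5.** *Let $\varepsilon>0$ and $\rho\ge1/8$. If some mechanism is $(\mathcal R_n,\varepsilon)$-differentially private and $(U_n,\rho)$-accurate, then an $(\mathcal R_n,\varepsilon,\frac1{16\rho})$-secure weak bit extractor exists.*

*Proof.* Apply Corollary 1 with $\delta=\varepsilon$, so that $2^{-t}=1/(16\rho)$. Output $1$ on $G$, $0$ on $B$, and $\bot$ elsewhere. $\square$

This recovers [DY15, Theorem 7(d)] with the bias reduced from $2\varepsilon$ to $\varepsilon$. As in that result, the success probability is guaranteed only under $U_n$.
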